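# How Few Metastable States Can a High Order Spin Model Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising Hamiltonian on $N$ spins whose interactions all have order $p$ has correlation length $N/(2p)$. We determine, up to an additive constant in $p$, when this forces many local minima. Let $\kappa$ be the inverse Ackermann function. For $p\le N-2\kappa(N)-C$, where $C$ is an absolute constant, suitably chosen real couplings give at most two local minima. For $p\ge N-2\kappa(N)+16$, every choice of couplings gives at least $2^{N-O(\log^2N)}$ local minima, ties being allowed. The examples have interactions of range $O(p)$ on a line. For large even $N$ they include landscapes whose random-walk correlation function vanishes at every non-zero lag.

## 1. Introduction

The ruggedness of a landscape is commonly judged either by counting its local optima or by measuring how fast its values decorrelate along a random walk. The two measures are most easily compared for the *pure $p$-spin Hamiltonians*

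$$
\mathcal H(x)=\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}\,x_{i_1}\cdots x_{i_p},\qquad x\in\{\pm1\}^N, \tag{1}
$$

where $1\le p\le N$ and the couplings are real and not all zero. Write $x^i$ for $x$ with spin $i$ reversed. We call $x$ a *local minimum*, or metastable state, if $\mathcal H(x)\le\mathcal H(x^i)$ for all $i$, and we denote the number of local minima by $\mathcal N$. Whatever the couplings,

$$
\frac1N\sum_i\mathcal H(x^i)=\Big(1-\frac{2p}N\Big)\mathcal H(x). \tag{2}
$$

The landscape is thus elementary, with correlation function $r(s)=(1-2p/N)^s$ and correlation length $\ell=1/(1-r(1))=N/(2p)$ [1, 2].

For infinite-range Gaussian couplings the mean of $\mathcal N$ grows exponentially, at a rate that increases with $p$ [3, 4]; see [5, 6] for rigorous treatments. The correlation length conjecture estimates $\mathcal N$ from $\ell$ for typical, isotropic landscapes [7, 8]. De Oliveira, Fontanari and Stadler [9] investigated what remains of this connection without isotropy. They found that short-range spin glasses and the low autocorrelated binary string problem have more metastable states than the isotropic model of the same order. Their work leaves open how far anisotropy can act in the other direction. Does a short correlation length guarantee any metastability at all?

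Let $\mathcal N_{\min}(N,p)$ be the least value of $\mathcal N$ among the Hamiltonians (1). A chain with rapidly decreasing couplings gives $\mathcal N_{\min}\le2^{p-1}$, and we know of no better general bound in the literature. The closest work concerns nodal domains. Bıyıkoğlu *et al.* [10] showed that the sets $\{\mathcal H>0\}$ and $\{\mathcal H<0\}$ can both be connected when $p\le N/2$, and conjectured the same for $p\le N-2$. Valyuzhenich and Vorob'ev [11] reached $p\approx2N/3$, and He and Zhao [12] have recently returned to the conjecture. Every negative domain contains a local minimum, but one domain may contain exponentially many, so such results give no upper bound on $\mathcal N$. In the continuous setting, high eigenfunctions with few critical points are known for specially chosen metrics [13].

The answer involves the Ackermann hierarchy

$$
A_0(n)=n+1,\qquad A_{k+1}(n)=A_k^{[n]}(n),\qquad \kappa(N)=\min\{k\ge0:A_k(2)\ge N\},
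$$

where $A^{[n]}$ is the $n$-fold iterate. Thus $A_1(n)=2n$ and $A_2(n)=n2^n$. The inverse function $\kappa$ is unbounded but grows more slowly than every iterate of the logarithm.

**Theorem 1.** *There is an absolute constant $C$ such that $\mathcal N_{\min}(N,p)\le2$ whenever $N\ge p+2\kappa(p)+C$. The Hamiltonian can be chosen so that, with the spins on a line, all interactions have range less than $p+2\kappa(p)+C$.*

**Theorem 2.** *Let $k\ge0$ be an integer and put $K=A_{k+6}(2)$. If $N-p\le\min(2k,N/4)$, then for every Hamiltonian (1) every configuration is within Hamming distance $2K^2$ of a local minimum. In particular,*

$$
\mathcal N_{\min}(N,p)\ge 2^N(N+1)^{-\log_2N}\qquad\text{if } N-p\le2\kappa(N)-16. \tag{3}
$$

For even $p$ the value two is optimal, since $\mathcal H(-x)=\mathcal H(x)$. Together the theorems show that $\mathcal N_{\min}$ rises from at most two to $2^{N-o(N)}$ within a bounded window around $p=N-2\kappa(N)$.

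Section 2 treats fixed $p$ and large $N$. In section 3 we build an addressing scheme of very low degree, which section 4 turns into a proof of Theorem 1. Theorem 2 is proved, independently, in section 5. Section 6 discusses the consequences for measures of ruggedness.

## 2. Short-Range Models of Fixed Order

Degrees always refer to the multilinear expansion of a function. We repeatedly use two facts about functions on a finite configuration space.

* **(F1)** For sufficiently small $\epsilon$, every local minimum of $f+\epsilon g$ is a local minimum of $f$.
* **(F2)** For sufficiently small $\delta>0$, the sum $\sum_\rho\delta^\rho f_\rho$ has at each point the sign of the first non-zero member of the list $f_1,f_2,\dots,f_R$. Applied to differences, this shows that the sum decreases whenever the list decreases lexicographically. We call it a *lexicographic combination* of the list.

**Lemma 1.** *For every odd $p$ there is a nowhere vanishing pure $p$-spin Hamiltonian $P$, on some finite number of spins, whose only local maximum is $\mathbf 1=(1,\dots,1)$ and whose only local minimum is $-\mathbf 1$.*

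*Proof.* For $p=1$ take a single spin. For $p\ge3$ take spins $u_1,\dots,u_p$, $v_1,\dots,v_p$ and $w_1,\dots,w_n$. Let $E_k$ be the average of all products of $k$ distinct spins $w_j$, and put $m=E_1$. Comparing sampling with and without replacement gives $E_k=m^k+O(1/n)$, uniformly in $w$. Define

$$
B=\prod_{i=1}^p(2u_i+v_i),\qquad \Pi=\prod_{i=1}^{(p-1)/2}u_iv_i,\qquad S=\sum_{i=1}^p(u_i+v_i),
$$

$$
P=B+\tfrac12E_1\Pi+ME_{p-1}S+M'E_p .
$$

Each term is homogeneous of degree $p$. We choose $M=3^p+1$ and $\eta=1/(8p^2M)$, then $M'$ with $pM'\eta^{p-1}\ge2p^2M+1$, and finally $n$ large. Turning one $w_j$ from $-1$ to $+1$ changes $P$ by

$$
\frac2n\Big[\tfrac12\Pi+(p-1)Mm^{p-2}S+pM'm^{p-1}+O(1/n)\Big]. \tag{4}
$$

We claim that the bracket is positive at every local maximum. If $|m|\ge\eta$, this follows from the choice of $M'$, because $p-1$ is even.

Suppose that $|m|<\eta$. If $u\ne v$, some flip raises $B$ by at least 2: flip $u_1$ when $B<0$, and flip a spin $v_i\ne u_i$ when $B>0$. The other terms change by at most $\eta+2M\eta+O(1/n)<2$. At a local maximum we therefore have $u=v$ and $\Pi=1$, and the bracket is at least $\frac14-O(1/n)$. This proves the claim.

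A local maximum thus has $w=\mathbf 1$, so all $E_k=1$. Raising any $u_i$ or $v_i$ now gains $2M$ and loses at most $2\cdot3^p+1<2M$. Hence $\mathbf 1$ is the only local maximum. By (F1), applied to $-P$, this survives a small generic change of the couplings, which makes $P$ nowhere zero. The statement about minima follows because $P$ is odd. ∎

With one more spin $x_0$, the Hamiltonian $x_0P$ has even order and two local minima. So for each $p$ some number of spins admits $\mathcal N\le2$.

Further spins can be added one at a time, by passing from $\mathcal H$ to

$$
\mathcal H(x_1,\dots,x_N)+\epsilon\,x_{N-p+2}\cdots x_Nx_{N+1}. \tag{5}
$$

By (F1), a local minimum of (5) restricts to one of $\mathcal H$, and the restriction determines $x_{N+1}$. Thus $\mathcal N$ does not increase. The new terms couple consecutive spins. To prove Theorem 1 it now suffices to construct, for every *large* $p$, an example on at most $p+2\kappa(p)+O(1)$ spins. The finitely many smaller orders are absorbed in $C$.

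## 3. A Hierarchy of Addresses

Let $\chi(x)$ denote the product of all spins of $x$. A Hamiltonian of order $N-q$ has the form $\chi g$, with $g$ homogeneous of degree $q$. A walk that stays at negative energy must reverse the sign of $g$ at each step. We therefore need polynomials of very low degree that can be made sensitive to any one of very many spins, together with a potential that directs the walk.

**Lemma 2.** *Let $n$ be sufficiently large, $D=\kappa(n)+2$ and $d=2D+66$. On $\{\pm1\}^n$ there exist*

* *polynomials $Q_o$, indexed by $8(D+1)$ modes $o$, that are homogeneous of degree $d$ (or zero) and satisfy $|Q_o|\le1$,*
* *a potential $\Psi$ of degree at most 4, and*
* *tests $T_1,\dots,T_R\ge0$ of degree at most 3, with associated modes $o_1,\dots,o_R$,*

*with the following property. There is exactly one configuration $y^*$ at which all tests vanish. If $y\ne y^*$ and $T_\rho$ is the first positive test at $y$, then for some spin $i$*

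$$
Q_{o_\rho}(y)=-Q_{o_\rho}(y^i)=\pm1\qquad\text{and}\qquad\Psi(y^i)<\Psi(y). \tag{6}
$$

The proof fills this section. Its basic device is addressing by Hadamard codewords, which comes from Bernstein and Vazirani [14] and was used by Ambainis and de Wolf [15] to build functions of low approximate degree. Let $m$ be a power of two, and let $h_0,\dots,h_{m-1}\in\{\pm1\}^m$ be orthogonal. For $u,v\in\{\pm1\}^m$ put

$$
\pi_c(u,v)=\frac{\langle h_c,u\rangle\langle h_c,v\rangle}{m^2}.\qquad\text{Then}\qquad\sum_c|\pi_c|\le1,\quad\pi_c(h_c,h_c)=1, \tag{7}
$$

by the Cauchy–Schwarz inequality and Parseval's identity.

**The tree.** Grow a rooted tree of depth $D$, numbering its nodes $0,1,2,\dots$ in depth-first order. A node $j$ of depth less than $D$ receives $2^j$ children, which carry the labels $0,\dots,2^j-1$.

If $j\ge1$ has depth $D-k$, the first number after its subtree is at least $A_k(j)$. This holds for $k=0$, and it follows inductively from $A_k^{[2^j]}(j+1)\ge A_{k+1}(j)$. Node 2 has depth 2, so the tree has at least $A_{\kappa(n)}(2)\ge n$ nodes.

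**Registers.** A *full register* at node $j\ge1$ has $3m-1$ spins, where $m=2^j$. Of these, $m-1$ form a *counter* and are read as bits $t_1,\dots,t_{m-1}\in\{0,1\}$. We set $t_0=1$, $t_m=0$ and $S_j=t_1+\dots+t_{m-1}$. The remaining *code spins* form two vectors $u,v\in\{\pm1\}^m$. The register *shows* the value $c$ if exactly the first $c$ counter bits equal 1 and $u=v=h_c$.

Distribute the $n$ spins over full registers $1,\dots,L-1$, with $L$ as large as possible. The leftover spins, if any, form register $L$. Node 0 has no spins. Since $n<12\cdot2^{L-1}$, there are more than $n/12-1$ counter spins, and this exceeds $d$ for large $n$.

**Addresses.** An *address* is a pair $(j,c)$ with $0\le j<L$ and $0\le c<2^j$. Its depth is that of $j$. Its *path* consists of the non-root nodes on the way from the root to $j$, including $j$ if $j\neq0$. The address prescribes a value $c_l$ to each node $l$ of its path: $c_j=c$, and otherwise $c_l$ is the label of the next node. It is *selected* if every register on the path shows its prescribed value.

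Let $\sigma_{j,c}$ be the product along the path of the factors $\pi_{c_l}$, each evaluated on the code spins of register $l$. At depth $k$ it is homogeneous of degree $2k$. By (7) and induction on $k$,

$$
\sum_{(j,c)\text{ of depth }k}|\sigma_{j,c}|\le1. \tag{8}
$$

Give each address $(j,c)$ eight numbered *slots*. The first holds the counter spin $t_{c+1}$ of register $j$ and the second holds $t_c$, whenever these spins exist. The other six are for register $j+1$. That register has fewer than $6\cdot2^j$ spins, so each of them can be placed in a slot of its own.

A *mode* is a pair $o=(k,e)$ of a depth and a slot number. Define

$$
Q_o(y)=\sum\sigma_{j,c}\;y_i\,Z .
$$

The sum runs over the addresses of depth $k$ whose slot $e$ is occupied, and $y_i$ is the occupant. In each term $Z$ is a fixed product of $d-2k-1$ counter spins other than $y_i$. The three factors involve disjoint sets of spins, so $Q_o$ is homogeneous of degree $d$. By (8), $|Q_o|\le1$.

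If $(j,c)$ is selected, then $\sigma_{j,c}=1$ both before and after $y_i$ is flipped, and (8) makes all other terms vanish. *The first relation in (6) therefore holds for every spin in a slot of a selected address, in the corresponding mode.*

**Tasks.** Each spin receives a non-negative *defect* of degree at most 2.

* For a counter bit $t_c$ it is $t_c(1-t_{c-1})$.
* For a code spin it is the squared difference between that spin and the corresponding entry of $h_0+\sum_{c=1}^{m-1}t_c(h_c-h_{c-1})$.
* For a leftover spin $y_i$ it is $1-y_i$.

A full register shows a value exactly when all its defects vanish.

We now list *tasks* $\tau$, each with a weight $W_\tau\ge0$ and an address. First comes a *repair* task for every spin. These are ordered by increasing register, and within a register they begin with $t_1,t_2,\dots$. For a spin of register $j+1$, the weight is its defect and the address is the pair $(j,c)$ in whose slot it was placed. After the repairs come the *reset* tasks for $j=L-1,\dots,1$, in this order, with weight $S_j$ and address $(j,0)$.

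All weights vanish at exactly one configuration $y^*$. There every full register shows 0 and all leftover spins are $+1$.

**Tests.** The tests are listed task by task. For a task $\tau$, go along its path away from the root, and for each node $l$ list

$$
W_\tau\,(1-t_{c_l})\quad(\text{raise }l),\qquad\qquad W_\tau\,t_{c_l+1}\quad(\text{lower }l),
$$

where the bits are those of register $l$. The modes of these tests are $(k,1)$ and $(k,2)$, with $k$ the depth of $l$. A repair task ends with one more test, $W_\tau$ itself. Its mode consists of the depth of the task's address and the slot of the spin to be repaired.

Let $y\ne y^*$, and let $\tau$ be the first task of positive weight. All tests of earlier tasks vanish, and all registers on the path of $\tau$ show values. Some test of $\tau$ is positive, namely the last one for a repair and "lower $j$" for the reset of $j$. The first positive test determines a move.

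* Suppose it is "raise $l$" or "lower $l$". Then register $l$ shows a value $c<c_l$ or $c>c_l$, respectively, while the earlier registers on the path show their prescribed values. So $(l,c)$ is selected. Flip $t_{c+1}$ or $t_c$, respectively.
* Suppose it is the last test of a repair. Then the address of $\tau$ is selected. Flip the defective spin.

In both cases the first relation in (6) holds.

**The potential.** For each register $l$ form a block of functions, in the following order:

1. the defects of its counter bits, in increasing order;
2. the functions $W_\tau\,(S_l-c_l)^2$, in task order, for all tasks $\tau$ whose path contains $l$, with $c_l$ the value prescribed by $\tau$;
3. the defects of its other spins.

Block $L$ has only the third part. Let $\Psi$ be a lexicographic combination of the blocks $L,L-1,\dots,1$, concatenated in this order. It has degree at most 4.

The weights in part 2 depend only on registers beyond $l$, except for the last one, which belongs to the reset of $l$. In particular, block $l$ depends only on registers $l,\dots,L$. A move in register $l$ therefore leaves the preceding blocks unchanged, and it remains to check that block $l$ decreases lexicographically.

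Repairing a counter bit removes its defect and leaves those of the earlier bits unchanged. Repairing a code spin or a leftover spin removes its defect and changes nothing else in the block. For a code spin this uses the fact that its counter is already free of defects, so that the target entry is $\pm1$.

Raising or lowering $l$ for the task $\tau$ keeps part 1 equal to zero. In part 2, the tasks before $\tau$ have weight zero before and after the move. The entry of $\tau$ decreases: either its weight is unchanged and $S_l$ approaches $c_l$, or $\tau$ is the reset of $l$ and the entry is $S_l^3$. This proves Lemma 2. ∎

## 4. High Order Models with Two Local Minima

Let $p$ be large and apply Lemma 2 with $n=p-8$. We first build a Hamiltonian with a large plateau of ground states. We then tilt the plateau, and finally make the tilt homogeneous.

**The plateau.** Introduce $\nu=d+4=2D+70$ further spins $w$, whose role is to choose the mode. Take a power of two $m$ with $8(D+1)\le m^2<32(D+1)$. Then $4m<23\sqrt{D+1}\le\nu$, so $w$ contains four disjoint vectors $u,v,u',v'$ of length $m$.

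Assign to each mode its own product $\phi_o=\pi_c(u,v)\,\pi_{c'}(u',v')$, and fix a configuration $\omega_o$ of $w$ with $\phi_o(\omega_o)=1$. By (7), the polynomial

$$
Q(w,y)=\sum_o\phi_o(w)\,Q_o(y)
$$

satisfies $|Q|\le1$ and $Q(\omega_o,y)=Q_o(y)$. It is homogeneous of degree $\nu$.

We add two spins $a,b$ that act as a switch, a device also used in [11], and put

$$
F(a,b,w,y)=\chi(y)\Big[\frac{a+b}2+\frac{a-b}2\,\chi(w)\,Q(w,y)\Big]. \tag{9}
$$

Multiplication by $\chi(y)\chi(w)$ turns each monomial of $Q$ into the complementary one, of degree $n$. Hence $F$ is homogeneous of degree $n+1$.

For fixed $(w,y)$, the values of $F$ around the square of states $(a,b)$ are $1,\gamma,-1,-\gamma$, where $|\gamma|=|Q|\le1$. Every local minimum of $F$ therefore lies on the *plateau* $\{F=-1\}$, and every local maximum has $F=1$. Over each $(w,y)$ the plateau has exactly one point with $ab=1$. It has a second point, with $ab=-1$ and adjacent to the first, exactly when $|Q(w,y)|=1$.

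**The tilt.** For $y\ne y^*$ put $\omega(y)=\omega_{o_\rho}$, where $T_\rho$ is the first positive test. Put $\omega(y^*)=\mathbf 1$. For small $\delta>0$ define

$$
\Lambda=-\sum_{\rho=1}^R\delta^\rho\,T_\rho(y)\,\langle w,\omega_{o_\rho}\rangle-\delta^{R+1}\langle w,\mathbf 1\rangle,
$$

$$
\Xi=\sum_{\rho=1}^R\delta^\rho\,T_\rho(y)\big(\langle w,\omega_{o_\rho}\rangle-\nu+1\big)-\delta^{R+1}.
$$

By (F2), flipping a spin of $w$ that disagrees with $\omega(y)$ lowers $\Lambda$. Also by (F2), $\Xi>0$ if $y\ne y^*$ and $w=\omega(y)$, while $\Xi<0$ in all other cases.

Let $\Phi$ be a lexicographic combination of $\Psi$, $\Lambda$ and $ab\,\Xi$, in this order. Its degree is at most 6. Each of the following single flips stays on the plateau and lowers $\Phi$.

| Point of the plateau | Flip | Why $F$ remains $-1$ | First entry that changes (it decreases) |
|---|---|---|---|
| $ab=1$, $w\ne\omega(y)$ | a wrong spin of $w$ | $F$ does not depend on $w$ here | $\Lambda$ |
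| $ab=1$, $\Xi>0$ | the appropriate one of $a,b$ | $Q=\pm1$, by (6) | $ab\,\Xi$ |
| $ab=-1$, $\Xi>0$ | the spin $y_i$ of (6) | $\chi(y)$ and $Q$ both change sign | $\Psi$ |
| $ab=-1$, $\Xi<0$ | the appropriate one of $a,b$ | the point with $ab=1$ always exists | $ab\,\Xi$ |

The table covers every point of the plateau except the one with $ab=1$, $w=\mathbf 1$ and $y=y^*$.

**Restoring the order.** The monomials of $F\Phi$ have degrees between $n-5$ and $n+7$. Let $P(\zeta)$ be the Hamiltonian of order 7 constructed in Lemma 1, on $N_7\ge14$ new spins $\zeta$, scaled so that $P(\mathbf 1)=1$. Multiply each monomial of $F\Phi$ by between 1 and 13 of the new spins, so as to make its degree $p=n+8$. Call the resulting polynomial $G$. With $x=(a,b,w,y)$, the function

$$
\mathcal H(\zeta,x)=P(\zeta)F(x)-\epsilon\,G(\zeta,x) \tag{10}
$$

is a pure $p$-spin Hamiltonian.

For small $\epsilon>0$, a local minimum $(\zeta,x)$ of (10) is a local minimum of $PF$. Since $P(\zeta)\ne0$, stability with respect to $x$ gives $F(x)=-\operatorname{sign}P(\zeta)$. Stability with respect to $\zeta$ then makes $\zeta$ a local extremum of $P$, so $\zeta=\pm\mathbf 1$.

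On the slice $\zeta=\mathbf 1$ we have $\mathcal H=F\,(1-\epsilon\Phi)$, which equals $-1+\epsilon\Phi$ on the plateau. By the table, this slice contains at most one local minimum.

For the other slice, note that $\mathcal H(-\mathbf 1,-x)=(-1)^p\mathcal H(\mathbf 1,x)$, and that $\mathcal H(\mathbf 1,x)$ changes sign when both $a$ and $b$ are reversed. Hence there is an isometry between the two slices that preserves $\mathcal H$ for every $\epsilon$, and the same argument applies. Thus $\mathcal N\le2$.

The number of spins is $n+\nu+2+N_7\le p+2\kappa(p)+68+N_7$. Together with section 2, this proves Theorem 1. ∎

## 5. Unavoidable Metastable States

In section 3 each level of the Ackermann hierarchy cost two units of degree. We now show that no bounded polynomial can do better. The argument is a quantitative relative of the theorem of Bogdanowicz and Pełczyński [16, 17] that polynomials on $c_0$ are weakly sequentially continuous, although it does not use that theorem.

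For $n\ge2$, the value $A_k(n)$ increases with both arguments, and $A_{k+1}(n)\ge A_k(A_k(n))$, with equality at $n=2$. It follows that $A_k(2)\ge k+3$, that $A_3(n)\ge1024n$, and that

$$
A_4(n)\ge2^{A_3(n)}\ge n^{140}. \tag{11}
$$

We work with multilinear polynomials $g$ in finitely many of the variables $\xi_1,\xi_2,\ldots\in\{0,1\}$. Let $\|g\|$ be the maximum of $|g|$ at such points. By multilinearity it also bounds $|g|$ for $\xi_i\in[0,1]$.

If $g$ has degree at most $d$, and the 0–1 vectors $v_1,v_2,\dots$ have disjoint supports, then

$$
\sum_t|g(v_t)-g(0)|\le4d^2\|g\|. \tag{12}
$$

This is the block sensitivity argument of Nisan and Szegedy [18]. The function $g(\sum_t\lambda_tv_t)$ of 0–1 variables $\lambda_t$ has a multilinear extension of degree at most $d$, bounded by $\|g\|$. In this extension set $\lambda_t=\lambda$ for $t$ in a set $I$, and $\lambda_t=0$ otherwise. The derivative at $\lambda=0$ is $\sum_{t\in I}(g(v_t)-g(0))$. By Markov's inequality, a polynomial of degree $d$ bounded by 1 on $[0,1]$ has derivative at most $2d^2$ in modulus there. Treating the positive and the negative differences separately gives (12).

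Taking unit vectors for the $v_t$ and using the symmetry of the cube, we obtain at every 0–1 point

$$
\sum_i|\partial_ig(\xi)|\le4d^2\|g\|. \tag{13}
$$

The largest effect that variable $m$ can have while all later variables are still zero is

$$
|g|_m=\max\{|\partial_mg(\xi)|:\ \xi_i=0\text{ for all }i\ge m\}.
$$

**Lemma 3.** *Let $k\ge0$ and $n\ge\max(2,2k)$ be integers. Let $\mathcal G$ be a family of at most $n$ multilinear polynomials, each of degree at most $2k$ and norm at most $n$. Then there is an index $m$ with $n<m\le A_{k+4}(n^{28})$ such that $|g|_m<1$ for all $g\in\mathcal G$.*

*Proof.* For $k=0$ take $m=n+1$. For $k\ge1$ we use induction to construct indices $n=n_0<n_1<\dots<n_T$, where $T=n^{27}$.

Given $\nu=n_{t-1}$, consider the polynomials $\nu^2\partial_i\partial_jg$ with $g\in\mathcal G$ and $i<j\le\nu$. There are at most $\nu^3$ of them. They have degree at most $2k-2$ and norm at most $4\nu^3\le\nu^5$. The induction hypothesis, with parameter $\nu^5$, gives an index $n_t>\nu$ such that

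$$
|\partial_i\partial_jg|_{n_t}<\nu^{-2}\qquad(g\in\mathcal G,\ i<j\le\nu). \tag{14}
$$

By (11), $n_t\le A_{k+3}(\nu^{140})\le A_{k+3}^{[2]}(\nu)$. Hence $n_T\le A_{k+3}^{[2T]}(n)\le A_{k+4}(n^{28})$.

Fix $g\in\mathcal G$, and let $I$ be the set of $t\in\{1,\dots,T\}$ with $|g|_{n_t}\ge1$. It suffices to show that $|I|<n^{26}$, since then some $n_t$ works for the whole family.

For $t\in I$ choose a 0–1 point $u_t+v_t$ at which $|\partial_{n_t}g|\ge1$, with $u_t$ supported in $[1,n_{t-1}]$ and $v_t$ supported strictly between $n_{t-1}$ and $n_t$. Put

$$
\beta_t=\partial_{n_t}g(v_t),\qquad\beta_{ti}=\partial_i\partial_{n_t}g(v_t).
$$

Expand $\partial_{n_t}g(v_t+\lambda u_t)$ to first order about $\lambda=0$. By (14), the Taylor remainder at $\lambda=1$ is at most $\binom\nu2\nu^{-2}<\frac12$. Therefore

$$
|\beta_t|+\sum_i|\beta_{ti}|\ge\tfrac12\qquad(t\in I). \tag{15}
$$

The vectors $v_t$ have disjoint supports. So do the vectors $v_t+e_{n_t}$, where $e_i$ is the $i$th unit vector. Put $c=4n^2$. Two applications of (12) give

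$$
\sum_{t\in I}|\partial_{n_t}f(v_t)|\le2c\|f\|
$$

for every multilinear $f$ of degree at most $2k$. The choice $f=g$ yields $\sum_t|\beta_t|\le2cn$.

Next choose $f=\sum_i\varepsilon_i\partial_ig$ with arbitrary signs $\varepsilon_i$. Its norm is at most $cn$ by (13). Thus $\sum_{t,i}\theta_t\varepsilon_i\beta_{ti}\le2c^2n$ for all signs $\theta_t$ and $\varepsilon_i$, which means that

$$
\sum_i\Big|\sum_{t\in I}\theta_t\beta_{ti}\Big|\le2c^2n .
$$

We average over independent uniform signs $\theta_t$, as in the classical argument of Littlewood and Orlicz. The inequalities of Khintchine and Cauchy–Schwarz give

$$
\mathbb E\,\Big|\sum_{t\in I}\theta_t\beta_{ti}\Big|\ \ge\ \frac12\Big(\sum_{t\in I}\beta_{ti}^2\Big)^{1/2}\ \ge\ \frac1{2\sqrt{|I|}}\sum_{t\in I}|\beta_{ti}|
$$

when $I$ is non-empty. Hence $\sum_{t,i}|\beta_{ti}|\le4c^2n\sqrt{|I|}$. Summing (15), we find $|I|/2\le6c^2n\sqrt{|I|}$, and so $|I|\le(192n^5)^2<n^{26}$. ∎

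*Proof of Theorem 2.* Put $q=N-p\le2k$, so that $g=\chi\mathcal H$ has degree $q$. Fix a configuration $x$. Let $M(R)$ be the maximum of $|\mathcal H|=|g|$ on the Hamming ball of radius $R$ around $x$.

We first find a radius at which $M$ grows slowly. In 0–1 coordinates centered at $x$, each coefficient of $g$ of degree $j\le q$ is an alternating sum of $2^j$ values from the ball of radius $q$. Hence

$$
M(R)\le\sum_{j\le q}\binom Rj2^j\,M(q)\le(1+2R)^qM(q). \tag{16}
$$

In particular $M(q)>0$. Consider the radii $q+t(K+1)$ for $0\le t\le K$, all of which are at most $2K^2$. If $M$ more than doubled at every step, (16) would give $2^K\le K^{3q}$. But $K\ge A_2(k+8)\ge2^{k+11}$, so $3q\log_2K\le6(\log_2K)^2<K$. There is therefore a radius $R\ge q$ with

$$
R+K+1\le2K^2\qquad\text{and}\qquad M(R+K+1)\le2M(R).
$$

Take a point in the ball of radius $R$ at which $|\mathcal H|=M(R)$. If its energy is positive, then by (2) and $q\le N/4$ its neighbors have mean energy at most $-M(R)/2$. In either case there is a point $x'$ within distance $R+1$ of $x$ with $\mathcal H(x')\le-M(R)/2$.

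Follow a strictly descending walk from $x'$ to a local minimum. If the walk flips fewer than $K$ distinct spins, it ends within distance $2K^2$ of $x$, as required.

Suppose instead that it flips at least $K$ distinct spins. Number the first $K$ of them in the order of their first flips, and let $\xi_m=1$ mean that spin $m$ differs from its value in $x'$. On the subcube through $x'$ spanned by these spins, $f=g/M(R)$ has degree at most $2k$ and norm at most 2. Just before spin $m$ is first flipped, $\xi_i=0$ for all $i\ge m$. Across this flip $\chi$ changes sign while $\mathcal H$ stays at or below $-M(R)/2$. Thus $|f|_m\ge1$ for every $m\le K$.

However, Lemma 3 with $n=2k+2$ provides an index $m$ with $|f|_m<1$ and

$$
m\le A_{k+4}(n^{28})\le A_{k+4}^{[2]}(n)\le A_{k+5}(n)\le A_{k+5}(A_{k+5}(2))=K.
$$

Here we used (11) and $A_{k+5}(2)\ge A_1(k+7)\ge n$. This contradiction proves the first assertion.

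For (3) take $k=\kappa(N)-8$. Then $N>A_{k+7}(2)=A_{k+6}(K)\ge2^{2^K}$, so $q\le N/4$ and $2K^2\le\log_2N$. The balls of radius $2K^2$ around the local minima cover all $2^N$ configurations, and each contains at most $(N+1)^{2K^2}$ of them. ∎

## 6. Conclusion

The effect of anisotropy found in [9] is a change in the exponential growth rate of $\mathcal N$ at fixed correlation length. Theorem 1 shows that anisotropy can remove the growth altogether, even for interactions whose range does not depend on $N$. For large even $N$ and $p=N/2$ it gives a landscape with $r(s)=0$ for all $s\ge1$ and at most two local minima. A landscape of independent, identically and continuously distributed energies is also uncorrelated between neighbors, but it has $2^N/(N+1)$ local minima on average.

Among elementary landscapes on the hypercube, the correlation length by itself forces more than two local minima only below

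$$
\ell=\frac12+\frac{\kappa(N)+O(1)}{N},
$$

which is barely above its least possible value $1/2$. Below this window it forces the maximal growth rate $\ln2$. Local minima also behave quite differently from nodal domains. At $p=N-2$, the last order covered by the two-domain conjecture of [10], Theorem 2 guarantees $2^N/N^{O(1)}$ of them.

These are extremal statements, and they do not conflict with the disorder averages of [9]. Our couplings are designed and have widely separated magnitudes. By (F1) the examples do persist on an open set of couplings, so the event $\mathcal N\le2$ has positive probability in the infinite-range Gaussian model throughout the range of Theorem 1. We have not optimized the constants, and the condition in (3) can be met only for astronomically large $N$. For odd $p$, Lemma 1 and (5) give a single local minimum once $N$ is large enough in terms of $p$. Whether $p+2\kappa(p)+O(1)$ spins already suffice for one minimum, rather than two, remains open.
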